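# Identifying the causal effects of induced modified treatment policies without the coarea formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified treatment policies describe interventions that adjust a continuous exposure from its natural value. Balkus, Delaney and Hejazi extended them to networks and used the coarea formula to express the counterfactual mean through an outcome regression, a density ratio and a Jacobian weight. We give a short, elementary proof of identification under their assumptions. Their particular formula is false in the generality stated: in a two-unit example it returns $9/8$ when the counterfactual mean is $1$. We give the correct weight, and recover their formula by an ordinary change of variables whenever the policy acts invertibly on the exposure summary. Up to smoothness and null sets, this condition is necessary for their formula to hold under arbitrary laws of the covariates and exposures.

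## 1 Introduction

An investigator studying a continuous exposure may want to know what the average outcome would have been if every unit had received a little more of it. A **modified treatment policy** (MTP) makes this question precise. When units affect one another through a network, modifying each exposure also modifies the summary of neighboring exposures on which each outcome depends. Balkus, Delaney and Hejazi (2024), henceforth BDH, call the resulting intervention an *induced MTP*.

The main result of BDH, in their Section 3.2, is a formula identifying the counterfactual mean of an induced MTP. This is the result we study. (Their Theorem 1 is a central limit theorem quoted from Ogburn et al. (2022), and we do not revisit it.) Their derivation uses Federer's coarea formula, Hausdorff measure on the level sets of the summary, and a change of level sets inside a fourfold integral.

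**Contributions.** The formula of BDH cannot be proved exactly as stated, because it has a counterexample within their model. We establish the following instead.

1. Under their assumptions, the counterfactual mean is identified, with a corrected weight.
2. Their exact formula holds under one additional assumption, that the policy is *compatible* with the summary. This covers additive and multiplicative shifts of sums with fixed weights.
3. Compatibility is essentially necessary, and changing the Jacobian weight cannot replace it.

The proof of the first two statements never integrates over a level set. It compares the laws of the summary before and after intervention directly, and the Jacobian weight then comes from the chain rule.

**Outline.** Section 2 reviews earlier work. Section 3 gives the model and the identification theorem, Section 4 the counterexample and the converse, and Section 5 a discussion. The proofs are in the Supplementary Material that follows the references.

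## 2 Background

We observe covariates $\mathbf L=(L_1,\dots,L_n)$, exposures $\mathbf A$ and outcomes $\mathbf Y$ on a fixed, known network. Exposures take values in an interval or union of intervals $\mathcal A\subseteq\mathbb R$, which may be larger than their support. As in BDH, $\mathbf A$ has a Lebesgue density given $\mathbf L$. All maps are jointly measurable, and observed and counterfactual outcomes are integrable. We write $J$ for the Jacobian matrix with respect to the exposure or summary argument.

### 2.1 Continuous Exposures with Modified Treatment Policies

An MTP is a known map $d(a,l)\in\mathcal A$ that replaces the natural exposure $a$ of a unit with covariates $l$ (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). We apply $d$ and its inverse to vectors coordinate by coordinate.

**Example 1 (Affine Shift).** The policy $d(a,l)=ca+\delta$, with $c\ne0$, includes the additive and multiplicative shifts.

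**Example 2 (Covariate-Dependent Scaling).** The policy $d(a,l)=a/l$, with $l>0$, rescales the exposure by a different factor in each stratum.

Without interference, the density of the modified exposure follows from a one-dimensional change of variables (Haneuse and Rotnitzky, 2013; Díaz et al., 2023). We will apply the same calculation to the summary.

### 2.2 Causal Inference Under Interference

Interference is commonly modeled by letting each outcome depend on a low-dimensional summary of the exposures (van der Laan, 2014; Aronow and Samii, 2017). For stochastic interventions, Sofrygin and van der Laan (2017) and Ogburn et al. (2022) weight by the ratio of the summary's densities after and before intervention. Our corrected weight is this ratio, and we claim no novelty for the idea. Recent accounts of such Radon–Nikodym weights include He and Tchetgen Tchetgen (2026) and Balkus, Testa and Hejazi (2026).

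BDH seek an explicit form of the ratio for an induced MTP, using the coarea formula (Federer, 1969; Negro, 2022). We know of no other derivation of their formula. The idea of a policy acting on the summary itself is present in their Section S4, which writes the modified summary as a function of the original one. We recall, but have not verified, that an earlier version of their paper assumed such a function.

## 3 Methodology

Let $A_i^s=s_i(\mathbf A,\mathbf L)\in\mathbb R^k$ be the exposure summary of unit $i$, and let $L_i^s$, a function of $\mathbf L$, be its covariate summary. The structural causal model (SCM) of BDH is

$$
L_i=f_L(\varepsilon_{L_i}),\qquad A_i=f_A(L_i^s,\varepsilon_{A_i}),\qquad Y_i=f_Y(A_i^s,L_i^s,\varepsilon_{Y_i}). \tag{1}
$$

The three error vectors are mutually independent, and each has identically distributed entries. BDH also restrict the dependence within each vector, which we will not need.

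### 3.1 Induced Modified Treatment Policies

Fix a unit $i$. Suppressing its index except when averaging over units, write

$$
V=L_i^s,\qquad S=s(\mathbf A,\mathbf L),\qquad T=s\big(d(\mathbf A,\mathbf L),\mathbf L\big),\qquad R=s\big(d^{-1}(\mathbf A,\mathbf L),\mathbf L\big).
$$

Thus $S$ is the natural summary and $T$ is the summary under the policy. The variable $R$ is used only when $d(\cdot,l)$ is a bijection of $\mathcal A$. With $Y_i(u)=f_Y(u,V_i,\varepsilon_{Y_i})$, the counterfactual mean is

$$
\Psi_n=\frac1n\sum_{i=1}^n\mathbb E\,[Y_i(T_i)].
$$

### 3.2 Identification

Let $m(u,v)=\mathbb E[Y_i\mid S=u,V=v]$, and let $p(u\mid v)$ be the conditional density of $S$ given $V$. Its existence will follow from A4. The assumptions of BDH are as follows.

**A1 (Summary positivity).** $p(T\mid V)>0$ almost surely.

BDH require the policy to keep the summary within its support. Reading the support as $\{p>0\}$, this implies A1. A closed support would not suffice, since it can contain a set that has positive probability only after intervention, where the data do not determine $m$ (see also Koo et al., 2026).

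**A2 (No unmeasured confounding).** For every $\mathbf a$, the variable $Y_i(s(\mathbf a,\mathbf L))$ is independent of $S$ given $\mathbf L$.

This already follows from (1), and we use the SCM directly.

**A3 (Piecewise smooth invertibility).** For each $l$, the set $\mathcal A$ is a countable union of pieces on each of which $d(\cdot,l)$ is one-to-one with a continuously differentiable inverse.

BDH also take $d$ to be globally invertible, which is needed only to write down their formula.

**A4 (Summary coarea).** For each $\mathbf l$, the map $s(\cdot,\mathbf l)$ is differentiable at almost every $\mathbf a\in\mathcal A^n$, with $\det(Js\,Js^\top)>0$.

Equivalently, $Js$ has rank $k$ almost everywhere. Under A1–A4, BDH assert that

$$
\Psi_n=\frac1n\sum_{i=1}^n\mathbb E\,[m(S_i,V_i)\,r_i\,w_i], \tag{2}
$$

where, with Jacobians evaluated at $(\mathbf A,\mathbf L)$,

$$
r=\frac{p(R\mid V)}{p(S\mid V)},\qquad
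w=\sqrt{\frac{\det\{J(s\circ d^{-1})\,J(s\circ d^{-1})^\top\}}{\det\{Js\,Js^\top\}}}.
$$

Their displayed estimand has $T$ in place of $R$, whereas their definition of $r$ and their influence function use $R$. We follow the definition, since the other reading would reverse the direction of an additive shift.

Equation (2) needs one more assumption.

**A5 (Compatibility).** Each $d(\cdot,l)$ is a bijection of $\mathcal A$. For each $v$ there are an open set $U_v\subseteq\mathbb R^k$ and a one-to-one, continuously differentiable map $g_v:U_v\to\mathbb R^k$ such that $S,T\in U_V$ almost surely and

$$
s\big(d^{-1}(\mathbf a,\mathbf l),\mathbf l\big)=g_v\big(s(\mathbf a,\mathbf l)\big) \tag{3}
$$

whenever $\mathbf l$ has summary $v$ and $s(\mathbf a,\mathbf l)\in U_v$.

In words, the policy can be undone at the level of the summary. The set $U_v$ may be disconnected, so $g_v$ may be defined piecewise. For Example 1 with a linear summary $s=B\mathbf a$, A5 holds with $g(u)=(u-\delta B\mathbf 1)/c$, and then $w=|c|^{-k}$. The matrix $B$ may depend on $\mathbf L$, provided $V$ determines $B\mathbf 1$.

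**Theorem 1 (Identification).** *Assume the SCM (1) and A1–A4.*

*(a) The modified summary $T$ has a conditional density $q(u\mid v)$ given $V$, and*

$$
\Psi_n=\frac1n\sum_{i=1}^n\mathbb E\,[m(S_i,V_i)\,\rho_i],\qquad \rho=\frac{q(S\mid V)}{p(S\mid V)}. \tag{4}
$$

*(b) If A5 also holds, then $\rho=rw$ almost surely. In particular, (2) holds.*

The proof is in Section S2. Since $T$ is a known function of $(\mathbf A,\mathbf L)$, every term on the right of (4) is determined by the observed-data law. Like (2), it requires only nuisance functions of the summaries.

**Remark 1.** The proof is unchanged if further functions of $\mathbf L$ are appended to $V$ and the assumptions are read accordingly. For instance, the shift $a+\delta l$ is compatible with a sum of neighbors' exposures once $V$ includes the corresponding sum of covariates. Applying the proof to a unit drawn uniformly at random gives the version with densities pooled over units, provided in part (b) that $U_v$ and $g_v$ do not depend on $i$.

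## 4 Results: Limits of the Coarea Representation

Nothing in this section is used to prove Theorem 1. It explains why the statement of BDH has to be amended.

### 4.1 Results for a Network of Two Units

Take two linked units with independent errors. Let $A_1,A_2$ be independent standard normal variables, independent of $\mathbf L$, and set

$$
S=A_1+A_2,\qquad V_i=(L_i,L_{3-i}),\qquad Y_i=1+\varepsilon_{Y_i},\qquad \mathbb E\,\varepsilon_{Y_i}=0.
$$

Let each $d(\cdot,l)$ be an increasing diffeomorphism of $\mathbb R$, with inverse $h_l$. Then (1) and A1–A4 hold, and $p$ is the $N(0,2)$ density for both units. Also $m=1$ and $\Psi_n=1$, so (2) asserts that $\mathbb E[rw]=1$.

Put $D=A_1-A_2$, which is independent of $S$, and $x_j=h_{L_j}'(A_j)$. Then

$$
R=h_{L_1}\!\Big(\frac{S+D}2\Big)+h_{L_2}\!\Big(\frac{S-D}2\Big),\qquad
\frac{\partial R}{\partial S}=\frac{x_1+x_2}2,\qquad
w=\sqrt{\frac{x_1^2+x_2^2}2}.
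$$

For fixed $(D,\mathbf L)$, the map $S\mapsto R$ is an increasing bijection of $\mathbb R$. Hence

$$
\mathbb E[rw\mid D,\mathbf L]=\int p(R)\,w\,dS=\int p(R)\,\frac{\sqrt{(x_1^2+x_2^2)/2}}{(x_1+x_2)/2}\,dR\ \ge\ 1, \tag{5}
$$

because a quadratic mean is at least the corresponding arithmetic mean. Therefore $\mathbb E[rw]>1$ unless $x_1=x_2$ almost surely. In particular, (2) fails for every non-affine policy of this kind that does not depend on covariates.

For a numerical case, take Example 2 with $L_1,L_2$ independent and uniform on $\{1,7\}$, so that $x_j=L_j$. The fraction in (5) equals $1$ when $L_1=L_2$ and $5/4$ otherwise. Thus **the right side of (2) equals $9/8$, while $\Psi_n=1$.** Disjoint copies of the pair give the same error for every even $n$.

The error enters through Lemma S1 of BDH, which replaces the joint density of $\mathbf A$ on a level set of $s$ by the density of $S$. In this example, one side of that lemma is infinite and the other is $\sqrt2$.

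### 4.2 Results for Arbitrary Exposure Laws

Equation (2) is an average of unit-level identities, each asserted for every outcome regression. If such an identity is to hold without restrictions on the law of $(\mathbf A,\mathbf L)$, compatibility is forced.

**Proposition 1 (Necessity of compatibility).** *Fix a unit and a law $\mathsf P$ of $(\mathbf A,\mathbf L)$. Assume A1, A3 and A4, with $d$ invertible. Let $w\ge0$ be any fixed function of $(\mathbf A,\mathbf L)$, such as the weight of BDH. Suppose that*

$$
\mathbb E'[\varphi(T,V)]=\mathbb E'[\varphi(S,V)\,r'w]\quad\text{for all bounded }\varphi \tag{6}
$$

*under every law $\mathsf P'$ with the same null sets as $\mathsf P$, where $r'$ is computed from any version of the summary density under $\mathsf P'$. Then $T$ is almost surely a function of $(S,V)$. Moreover, for some measurable $g$, we have $S=g_V(T)$ almost surely, and $R=g_V(S)$ almost surely on $\{rw>0\}$.*

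The proof is in Section S3. The conclusion is A5, apart from the smoothness of $g$ and sets to which the weight gives no mass. The laws $\mathsf P'$ need not satisfy the first two equations of (1), whereas the counterexample in Section 4.1 lies entirely within the SCM.

## 5 Discussion

Identification of an induced MTP requires only the independence of the outcome errors from $(\mathbf A,\mathbf L)$ and a change of measure on the summary. The smoothness assumptions A3 and A4 serve to give the summaries densities. The Jacobian weight of BDH is the usual change-of-variables factor for the map $g$, when that map exists.

Our counterexample does not affect affine shifts of sums with fixed weights, the setting of the simulations in BDH. For incompatible policies, an estimator should use $\rho$ in place of $rw$. The two weights can differ even in expectation, so using $rw$ can forfeit protection against a misspecified outcome regression. A classifier that separates $(T,V)$ from $(S,V)$ in equal proportions has population odds $q/p$, and so targets $\rho$ with no additional Jacobian factor. We have not examined the efficiency or limiting distribution of the resulting estimators.

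---

# Supplementary Material

## S1 Proof preliminaries

Besides the Radon–Nikodym theorem, we use two textbook facts (Rudin, 1987, Lemma 7.25 and Theorem 7.26).

**(F1)** A locally Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ sends Lebesgue null sets to null sets.

**(F2)** If $U\subseteq\mathbb R^k$ is open and $g:U\to\mathbb R^k$ is one-to-one and continuously differentiable, then $\int_{g(U)}f=\int_U(f\circ g)\,|\det Jg|$ for every measurable $f\ge0$.

The following lemma is needed only to show that the summaries have densities. It is known (see Ponomarev, 1987), and we include the standard covering argument.

**Lemma S1.** *Let $\Omega\subseteq\mathbb R^n$, and let $s:\Omega\to\mathbb R^k$ be differentiable with rank $k$ at almost every point. If $N\subseteq\mathbb R^k$ is null, then so is $s^{-1}(N)$.*

*Proof.* At a point $\mathbf a$ of rank $k$, choose a projection $\pi$ onto $n-k$ coordinates such that $G=(s,\pi)$ has an invertible derivative at $\mathbf a$. Then, for some integer $j\ge1$,

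$$
|\mathbf b-\mathbf a|\le j\,|G(\mathbf b)-G(\mathbf a)|\qquad\text{for all }\mathbf b\in\Omega\text{ with }|\mathbf b-\mathbf a|<1/j .
$$

For each pair $(\pi,j)$, divide the points $\mathbf a$ with this property into countably many sets $E$ of diameter less than $1/j$. Together these sets cover almost all of $\Omega$. On each $E$, the map $G$ has a Lipschitz inverse, and $E\cap s^{-1}(N)$ is the image under that inverse of a subset of the null set $N\times\mathbb R^{n-k}$. By (F1) it is null. ∎

## S2 Identification

*Proof of Theorem 1(a).* Fix $\mathbf l$ and a null set $N\subseteq\mathbb R^k$. By A4 and Lemma S1, the set $s^{-1}(N)$ is null. Its preimage under $d$ is null as well, by (F1), because $d$ has a locally Lipschitz inverse on each of the countably many products of pieces in A3. Since $\mathbf A$ has a density given $\mathbf L$, both $S$ and $T$ avoid $N$ almost surely given $\mathbf L=\mathbf l$. This holds for every $\mathbf l$, with $N$ allowed to depend on it, so the Radon–Nikodym theorem provides the conditional densities $p$ and $q$.

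Put $\bar m(u,v)=\mathbb E\,f_Y(u,v,\varepsilon_{Y_i})$. Under (1), $\varepsilon_{Y_i}$ is independent of $(\mathbf A,\mathbf L)$, so

$$
\mathbb E[Y_i\mid\mathbf A,\mathbf L]=\bar m(S,V),\qquad
\mathbb E[Y_i(T)\mid\mathbf A,\mathbf L]=\bar m(T,V).
$$

The first identity gives $\bar m(S,V)=m(S,V)$ almost surely. By A1, $q$ gives no mass to $\{p=0\}$. The second identity therefore gives

$$
\mathbb E[Y_i(T)]
=\mathbb E\int\bar m(u,V)\,q(u\mid V)\,du
=\mathbb E\Big[\bar m(S,V)\,\frac{q(S\mid V)}{p(S\mid V)}\Big]
=\mathbb E[m(S,V)\,\rho].
$$

Averaging over $i$ proves (4). ∎

*Proof of Theorem 1(b).* Condition on $V=v$ and write $g=g_v$. Evaluating (3) at $\mathbf a=\mathbf A$ and at $\mathbf a=d(\mathbf A,\mathbf L)$ gives

$$
R=g(S),\qquad S=g(T)\qquad\text{almost surely.}
$$

Since $g$ is one-to-one, (F2) shows that for every compact $K\subseteq U_v$,

$$
\mathsf P(T\in K\mid v)=\mathsf P(S\in g(K)\mid v)=\int_K p(g(u)\mid v)\,|\det Jg(u)|\,du .
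$$

The integrand therefore equals $q(u\mid v)$ almost everywhere on $U_v$. Evaluating it at $S$ gives

$$
\rho=\frac{p(R\mid V)}{p(S\mid V)}\,|\det Jg(S)|=r\,|\det Jg(S)|.
$$

Almost surely, $s$ is differentiable at $\mathbf A$ and $S$ lies in the open set $U_v$, so (3) holds near $\mathbf A$. The chain rule gives $J(s\circ d^{-1})=Jg(S)\,Js$. As $Jg$ is a square matrix,

$$
w^2=\frac{\det\{Jg\,(Js\,Js^\top)\,Jg^\top\}}{\det\{Js\,Js^\top\}}=\{\det Jg(S)\}^2 .
$$

Hence $\rho=rw$. ∎

## S3 Necessity of compatibility

The argument perturbs the law while holding a marginal fixed, a familiar device in semi-parametric theory (Bickel et al., 1993).

*Proof of Proposition 1.* Write $X=(S,V)$, $W=rw$ and $Z=\varphi(T,V)-\varphi(S,V)\,W$. Taking $\varphi=1$ in (6) gives $\mathbb E\,W=1$, so $Z$ is integrable.

For an event $B$ determined by $(\mathbf A,\mathbf L)$, reweight $\mathsf P$ by

$$
1+\tfrac12\{\mathbb I_B-\mathsf P(B\mid X)\}.
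$$

This preserves the null sets and the law of $X$, and hence preserves $r$. Subtracting (6) for the two laws gives

$$
0=\mathbb E\big[Z\{\mathbb I_B-\mathsf P(B\mid X)\}\big]=\mathbb E\big[\{Z-\mathbb E(Z\mid X)\}\,\mathbb I_B\big].
$$

As $B$ is arbitrary, $Z$ is almost surely a function of $X$. The choice $\varphi=1$ shows that $W$ is a function of $X$. The choices $\varphi(u,v)=\arctan u_j$, for $j=1,\dots,k$, then show that $T$ is a function of $X$.

Next, reweight $\mathsf P$ in proportion to $\lambda(S)$, where $\lambda$ takes values in $[1,2]$. This multiplies $r$ by $\lambda(R)/\lambda(S)$. The preceding argument applies to the new law, so $W\lambda(R)/\lambda(S)$ is also a function of $X$. Taking $\lambda$ to be a strictly increasing function of one coordinate at a time, we obtain a measurable $g$ with $R=g_V(S)$ almost surely on $\{W>0\}$.

Finally, (6) for the new law reads

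$$
\mathbb E[\lambda(S)\,\varphi(T,V)]=\mathbb E[\lambda(R)\,\varphi(S,V)\,W].
$$

Since $\lambda$ and $\varphi$ are arbitrary, the law of $(S,T,V)$ under $\mathsf P$ equals the law of $(R,S,V)$ under $W\,d\mathsf P$. The relation $R=g_V(S)$ holds almost surely under the latter measure, so $S=g_V(T)$ holds almost surely under $\mathsf P$. ∎
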